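# On the cost of estimating the error density in pointwise deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density is to be recovered from $n$ observations with additive errors, whose law is known only through a separate sample of size $N$. Standard estimators discard the frequencies at which the empirical characteristic function of the errors falls below $N^{-1/2}$. This is optimal for $L_2$ loss. We show that it can be suboptimal for point values, derivatives and interval probabilities. For Sobolev smoothness $\beta>1/2$ and errors of polynomial order $\alpha>1$, in the range where the error sample costs a nonparametric power of $N$, we find the exact order of the minimax risk for all $n$ and $N$.

For large $n$, the effective size of the error sample is $N$ if the characteristic function is only bounded from below, and $N\log N$ if the error density is also bounded. Under the usual two-sided bound it is $N\exp(c\sqrt{\log N})$ times an explicit power of $\log N$. Here $c$, and hence the rate itself, depends on the ratio of the two constants in that bound. For large $n$, gains of the same form occur for every $L_p$ loss with $p>2$.

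*Mathematics Subject Classification.* Primary 62G07; secondary 62G20, 62C20.

*Key words and phrases.* Deconvolution, unknown error density, linear functionals, minimax rates, Chebyshev polynomials.

## 1. Introduction

The minimax theory of deconvolution began with the estimation of a density at a point. For a known error density, optimal rates were found by Carroll and Hall (1988) and Fan (1991). Butucea and Comte (2009) treat general linear functionals over Sobolev classes.

In applications the error density has to be learned, most simply from a separate sample of $N$ pure errors, as in Diggle and Hall (1993). Neumann (1997) determined the price of this step under $L_2$ loss. He divides by the empirical characteristic function of the errors where its modulus is at least $N^{-1/2}$, and drops all other frequencies. If the target has Sobolev smoothness $\beta$ and the characteristic function of the errors decays like $|\omega|^{-\alpha}$, this adds $N^{-\min(\beta/\alpha,1)}$ to the risk, and no estimator does better. Variants of this truncation underlie much later work; see Johannes (2009), Comte and Lacour (2011) and Johannes and Schwarz (2013).

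Less is known for local targets. Comte and Lacour (2010) bound the pointwise risk of the truncated estimator. For $1/2<\beta<\alpha+1/2$ the added term is $N^{-(2\beta-1)/(2\alpha)}$. Dattner, Reiß and Trabs (2016) give rates for distribution functions and quantiles in terms of the smaller sample size. Johannes and Siebel (2026) study linear functionals in the multiplicative model. We know of no lower bound in the literature that matches the pointwise term over Sobolev classes.

We show that under the usual assumptions there is none. Suppose that $\alpha>1$ and that the modulus of the error characteristic function lies between $c_1(1+|\omega|)^{-\alpha}$ and $c_2(1+|\omega|)^{-\alpha}$, where $c_1<1<c_2$. For $\beta$ as above and a sufficiently large main sample, the pointwise minimax risk has the exact order

$$
N^{-\frac{2\beta-1}{2\alpha}}\,(\log N)^{\frac{2\beta-1+\alpha}{4\alpha}}\,
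\exp\left(-\frac1\alpha\sqrt{(2\beta-1)\,\log\frac{c_2+c_1}{c_2-c_1}\;\log N}\right). \tag{1.1}
$$

An optimal estimator therefore has to use frequencies at which the empirical characteristic function is almost pure noise. We find the exact order for all pairs of sample sizes, for a family of linear functionals and for three classes of errors. We also show that the optimality of truncation under $L_2$ loss does not extend to $L_p$ loss with $p>2$.

Our methods are unbiased estimation of an approximating polynomial and, dually, priors with matching moments. They come from the estimation of nonsmooth functionals; see Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The passage from $N$ to $N\log N$ is familiar from Jiao et al. (2015) and Wu and Yang (2019). Kong and Valiant (2018) approximate an inverse covariance matrix by polynomials in a similar spirit. Two further steps are needed for the lower bound here. One is a family of characteristic functions that is affine in its parameters and yet stays away from zero. The other is a simulation of both samples from Gaussian data, related to Nussbaum (1996) and to the rejection kernels of Brennan, Bresler and Huleihel (2018).

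## 2. An inversion scheme for frequencies below the noise level

We observe

$$
Y_j=X_j+\varepsilon_j,\quad j=1,\dots,n,\qquad\text{and}\qquad \varepsilon_j^*,\quad j=1,\dots,N. \tag{2.1}
$$

All the variables $X_j,\varepsilon_j,\varepsilon_j^*$ are independent. The $X_j$ have density $f_X$, and the $\varepsilon_j$ and $\varepsilon^*_j$ have density $f_\varepsilon$. Put $\tilde f(\omega)=\int e^{i\omega x}f(x)\,dx$. Write $\varphi_X,\varphi_\varepsilon,\varphi_Y$ for the characteristic functions and $\hat\varphi_Y$ for the empirical version of $\varphi_Y$. The signal-to-noise ratio of the error sample is

$$b(\omega)=N|\varphi_\varepsilon(\omega)|^2 .$$

The target and its estimators are

$$
T(f_X)=\frac1{2\pi}\int t\,\varphi_X\,d\omega,\qquad
\hat T=\frac1{2\pi}\int t\,\hat\varphi_Y\,\hat\psi\,d\omega. \tag{2.2}
$$

Here $t$ is locally bounded and $t\varphi_X$ is integrable. The function $\hat\psi$ estimates $1/\varphi_\varepsilon$ from the error sample and vanishes outside a bounded set.

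Under $L_2$ loss, the bias and the variance of $\hat\psi$ count equally. In (2.2), biases accumulate over frequencies while random errors largely cancel. To express this, we say that $\hat\psi$ has *residual* $R$ and *noise level* $v$ if

$$
\varphi_\varepsilon\hat\psi=1-R+\sum_{i=1}^I A_i\Delta_i,\qquad
I\sum_{i=1}^I\frac{E|A_i(\omega)|^2}{N_i}\le v(\omega). \tag{2.3}
$$

Each $\Delta_i$ is the centered empirical characteristic function of a subsample of $N_i$ errors, or its conjugate. The process $A_i$ must be independent of that subsample. In this section $C$ denotes universal constants.

**Lemma 2.1.** *Under (2.3),*

$$
E|\hat T-T(f_X)|^2\le C\left\{\Big(\int|t\varphi_X|\,(E|R|^2)^{1/2}\Big)^2+\|f_\varepsilon\|_\infty\int|t\varphi_X|^2v+\frac{\|f_Y\|_\infty}{n}\int|t|^2E|\hat\psi|^2\right\}.
$$

*The middle term is absent if $I=0$.*

We use two building blocks. The first is Neumann's estimator

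$$\hat\psi_0=\mathbf 1\{|\phi|\ge N_1^{-1/2}\}/\phi,$$

where $\phi$ is the empirical characteristic function of $N_1\ge N/2$ errors.

The second involves no division by an estimate. For an integer $1\le D\le N/4$, take $2D$ disjoint blocks of size $N'=\lfloor N/(4D)\rfloor$ from the second half of the error sample. Let $\phi_1,\dots,\phi_{2D}$ be their empirical characteristic functions. For a real polynomial $P(x)=1-\sum_{j=1}^m a_jx^j$ with $m\le D$, and a scale $\tau>0$, put

$$
\hat\psi_{P,\tau}=\sum_{j=1}^m a_j\tau^{-2j}\,\bar\phi_1\phi_2\bar\phi_3\cdots\bar\phi_{2j-1}. \tag{2.4}
$$

Both $P$ and $\tau$ may depend on $|\omega|$. Let $\|P\|=1+\sum|a_j|$.

**Lemma 2.2.** *(i) We have $E|\varphi_\varepsilon\hat\psi_0|^2\le C$ and $E|1-\varphi_\varepsilon\hat\psi_0|^2\le C/(1+b)$. Moreover, $\hat\psi_0$ satisfies (2.3) with $I=1$,*

$$E|R|^2\le C(1+b)^{-2},\qquad v=C(1+b)^{-1}.$$

*(ii) Let $\Gamma=\|P\|^2\max\{1,(|\varphi_\varepsilon|^2+1/N')/\tau^2\}^{2m}$. Then $E|\varphi_\varepsilon\hat\psi_{P,\tau}|^2\le\Gamma$, and $\hat\psi_{P,\tau}$ satisfies (2.3) with $I=2D$,*

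$$R=P(|\varphi_\varepsilon|^2/\tau^2),\qquad v=4D^2\Gamma .$$

The first sentence of (i) is Lemma 2.1 of Neumann (1997).

The two blocks can be combined without any knowledge of $\varphi_\varepsilon$. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. For $1\le k\le N/4$ put

$$
D=k,\qquad \tau^2=\frac{480k}{N},\qquad P(x)=\frac{1-\mathsf T_k(1-2x)}{2k^2x}.
$$

Let $\phi_0$ be the empirical characteristic function of the first $\lfloor N/2\rfloor$ errors, and compute $\hat\psi_0$ from the others. For a cut-off $\Lambda$ define

$$
\hat\psi=\mathbf 1\{|\omega|\le\Lambda\}\left[\mathbf 1\{|\phi_0|>\tau/2\}\,\hat\psi_0+\mathbf 1\{|\phi_0|\le\tau/2\}\,\hat\psi_{P,\tau}\right]. \tag{2.5}
$$

**Theorem 2.1.** *For every bounded error density, the estimator given by (2.2) and (2.5) satisfies*

$$
\begin{aligned}
E|\hat T-T(f_X)|^2\le{}& C\left(\int_{|\omega|>\Lambda}|t\varphi_X|+\int_{-\Lambda}^{\Lambda}|t\varphi_X|\Big[\frac1{1+kb}+\frac1{k+b}\Big]\right)^2\\
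&+Ce^{6k}\|f_\varepsilon\|_\infty\int_{-\Lambda}^{\Lambda}|t|^2\Big[\frac{|\varphi_X|^2}{1+b}+\frac1{n|\varphi_\varepsilon|^2}\Big].
\end{aligned}
$$

Frequencies are thus recovered down to $|\varphi_\varepsilon|\approx(kN)^{-1/2}$, at the price of a factor $e^{6k}$ in the variance.

## 3. Minimax rates in smoothness classes

Write $\langle\omega\rangle=1+|\omega|$ and $\gamma(\omega)=\langle\omega\rangle^{-\alpha}$. Fix

$$\alpha>1,\qquad \beta>\tfrac12,\qquad Q>0,\qquad 0<c_1<1<c_2,\qquad M>\frac1{\pi(\alpha-1)}.$$

We consider the following classes of probability densities:

$$
\begin{aligned}
\mathcal F_X&=\Big\{f:\int|\tilde f|^2\langle\omega\rangle^{2\beta}\le Q\Big\},&
\mathcal E_1&=\{g:|\tilde g|\ge c_1\gamma\},\\
\mathcal E_2&=\{g\in\mathcal E_1:\|g\|_\infty\le M\},&
\mathcal E_3&=\{g:c_1\gamma\le|\tilde g|\le c_2\gamma\}.
\end{aligned}
$$

The classes $\mathcal F_X$, $\mathcal E_1$ and $\mathcal E_3$ are those of Neumann (1997). For suitable constants, $\mathcal E_3$ contains the gamma density of shape $\alpha$ and, if $\alpha=2$, the Laplace density. Its members are uniformly bounded because $\gamma$ is integrable.

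We assume that $t(-\omega)=\overline{t(\omega)}$ and that, for some real $r$:

**(A1)** $|t|+|t'|\le C\langle\omega\rangle^r$, and $\int_\lambda^{2\lambda}|t|\ge c\lambda^{r+1}$ for all large $\lambda$.

**(A2)** The number $s=\beta-r-\frac12$ satisfies $0<s<\alpha$.

Assumption (A1) holds for $T(f)=f^{(r)}(x_0)$, $r=0,1,\dots$. It holds with $r=-1$ for the probability of a fixed bounded interval of positive length. From now on, constants may depend on the classes and on $t$, but not on $n$ or $N$. The minimax risks are

$$
\mathcal R_i(n,N)=\inf_{\bar T}\ \sup_{f_X\in\mathcal F_X,\ f_\varepsilon\in\mathcal E_i}E|\bar T-T(f_X)|^2,\qquad i=1,2,3,
$$

where the infimum runs over all estimators based on (2.1).

### 3.1. The unavoidable cost of an unknown error density

Put

$$
\theta=\frac s\alpha,\qquad \ell=\log\frac{c_2+c_1}{c_2-c_1},\qquad \lambda_N=N^{1/(2\alpha)},\qquad n_0=N^{1+\beta/\alpha},
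$$

$$
L=\log\big(e+\min\{\lambda_N,\ n/n_0\}\big).
$$

Truncation takes place near the frequency $\lambda_N$. The quantity $e^L$ is the factor by which the variance may be inflated there before it reaches the squared bias. Define

$$
\Psi_1=N^{-\theta},\qquad \Psi_2=(NL)^{-\theta},\qquad \Psi_3=N^{-\theta}L^{\theta/2+1/4}\exp\big(-2\sqrt{\theta\ell L}\big). \tag{3.1}
$$

**Theorem 3.1.** *Under (A1) and (A2), for all $n,N\ge1$ and $i=1,2,3$,*

$$\mathcal R_i(n,N)\ge c\big(n^{-s/(\alpha+\beta)}+\Psi_i\big).$$

### 3.2. Estimators that attain the bounds

For $\mathcal E_3$ we use polynomials whose degree decreases with the frequency. Let

$$
y(\omega)=\log\frac{\sqrt L\,\langle\omega\rangle^{2\alpha}}N,\qquad y_*=\sqrt{\ell L/\theta},\qquad D=\lceil 2y_*/\ell\rceil,\qquad L'=L-B\sqrt L,
$$

where $B$ is a large constant. Put $m(\omega)=D$ if $y\le0$, and $m(\omega)=\min\{D,\lfloor L'/(2y)\rfloor\}$ if $y>0$. For large $L$ define

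$$
P_m(x)=\frac{1}{\cosh(m\ell)}\,\mathsf T_m\Big(\frac{c_2^2+c_1^2-2x}{c_2^2-c_1^2}\Big),\qquad
\hat\psi=\begin{cases}\hat\psi_0,& y<-2y_*,\\ \hat\psi_{P_{m(\omega)},\gamma(\omega)},&|y|\le2y_*,\\ 0,& y>2y_*.\end{cases} \tag{3.2}
$$

**Theorem 3.2.** *Under (A1) and (A2), for all $n,N\ge1$ and $i=1,2,3$,*

$$\mathcal R_i(n,N)\asymp n^{-s/(\alpha+\beta)}+\Psi_i .$$

*If $i=1$, or if $L$ is bounded, the rate is attained by $\hat\psi_0$ with a cut-off. For large $L$ it is attained by (2.5) if $i=2$, and by (3.2) if $i=3$.*

For $T(f)=f(x_0)$, $i=3$ and $n\ge n_0\lambda_N$, this is (1.1). In the range $n_0\ll n\le n_0\lambda_N$, the terms $\Psi_2$ and $\Psi_3$ dominate the risk and depend on both sample sizes.

**Corollary 3.1.** *Assume (A1) and (A2).*

*(i) In each of the three classes, the known-error rate $n^{-s/(\alpha+\beta)}$ is attainable if and only if $n^{\alpha/(\alpha+\beta)}=O(N)$.*

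*(ii) Every estimator (2.2) with $|\hat\psi|\le C\sqrt N$ has maximal risk at least $cN^{-\theta}$ in each class. In particular, the truncated estimator is not rate optimal for $\mathcal E_2$ or $\mathcal E_3$ when $N\to\infty$ and $n/n_0\to\infty$, whatever nonrandom cut-off is used.*

*Remark 1.* Under $L_2$ loss, the cost of the error sample is captured by two pairs with $f_1*g_1=f_2*g_2$ and Hellinger distance $H(g_1,g_2)\le CN^{-1/2}$. Such pairs do not suffice here for $\mathcal E_2$ or $\mathcal E_3$. Boundedness gives $\|g_1-g_2\|_2\le CN^{-1/2}$, and $\tilde f_1-\tilde f_2=\tilde f_2(\tilde g_2-\tilde g_1)/\tilde g_1$. By the Cauchy–Schwarz inequality, the band $\lambda\le\langle\omega\rangle\le2\lambda$ contributes at most $C\lambda^{-s}\min\{1,\lambda^{\alpha-1/2}N^{-1/2}\}$ to $|T(f_1)-T(f_2)|$. The sum over dyadic $\lambda$ is smaller than $N^{-\theta/2}$ by a power of $N$.

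*Remark 2.* The estimators are tuned to the classes. In particular, (3.2) uses $c_1$ and $c_2$, and we do not study adaptation. For $s>\alpha$, Lemmas 2.1 and 2.2 show that truncation costs only $O(N^{-1})$. The cases $s=\alpha$ and $\alpha\le1$ are not treated.

## 4. Global losses

Gains of the same form appear in the estimation of the whole density. We state this for a large main sample, so that only the cost of the error sample remains.

**Theorem 4.1.** *Let $2<p\le\infty$. Define $\Psi_2$ and $\Psi_3$ by (3.1) with $s=\beta-\frac12+\frac1p$, and assume $s<\alpha$ and $n\ge n_0\lambda_N$. Then*

$$
\inf_{\bar f}\ \sup_{f_X\in\mathcal F_X,\ f_\varepsilon\in\mathcal E_i}E\|\bar f-f_X\|_p^2\asymp
\begin{cases}\Psi_2,& i=2,\\ L^{-1/4}\Psi_3,& i=3,\ p<\infty,\\ \Psi_3,& i=3,\ p=\infty.\end{cases}
$$

*The inverse Fourier transform of $\hat\varphi_Y\hat\psi$ has maximal risk at least $cN^{-\theta}$ whenever $|\hat\psi|\le C\sqrt N$.*

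## 5. Proofs

**Proof of Lemma 2.1.** Let $\Delta$ be the centered empirical characteristic function of $N_1$ observations with density $g$, or its conjugate. For a nonrandom function $a$, Plancherel's identity gives

$$
E\Big|\int a\Delta\Big|^2\le\frac1{N_1}\int\Big|\int a(\omega)e^{\pm i\omega x}d\omega\Big|^2g(x)\,dx\le\frac{2\pi\|g\|_\infty}{N_1}\int|a|^2. \tag{5.1}
$$

By (2.3),

$$
\hat\varphi_Y\hat\psi-\varphi_X=-\varphi_XR+\sum_i\varphi_XA_i\Delta_i+\hat\psi\,(\hat\varphi_Y-\varphi_Y). \tag{5.2}
$$

Multiply by $t$ and integrate. For the first term use Minkowski's inequality. For the sum use $|\sum_i z_i|^2\le I\sum_i|z_i|^2$, and then (5.1) conditionally on $A_i$. For the last term use (5.1) conditionally on the error sample. ∎

**Proof of Lemma 2.2.** (i) Hoeffding's inequality, applied to real and imaginary parts, gives

$$
\Pr(|\phi-\varphi_\varepsilon|\ge x)\le4\exp(-N_1x^2/4). \tag{5.3}
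$$

Put $b_1=N_1|\varphi_\varepsilon|^2\in[b/2,b]$. Then $|\varphi_\varepsilon\hat\psi_0|\le\sqrt{b_1}$. If $b_1<4$, all claims hold with $A_1=0$.

Otherwise let $z=\phi/\varphi_\varepsilon-1$, $A_1=-1/\varphi_\varepsilon$ and $R=1-z-\varphi_\varepsilon\hat\psi_0$. If $|z|\le1/2$, no truncation occurs and $R=-z^2/(1+z)$. If $|z|>1/2$, then $|R|\le1+|z|+\sqrt{b_1}\le C\sqrt{b_1}|z|^3$. By (5.3), $E|z|^j\le Cb_1^{-j/2}$ for $j=2,4,6$. Hence $E|R|^2\le Cb_1^{-2}$ and $|A_1|^2/N_1=1/b_1$, and the claims follow.

(ii) By independence of the blocks, $\varphi_\varepsilon E\hat\psi_{P,\tau}=1-P(|\varphi_\varepsilon|^2/\tau^2)$. Denote the factors in (2.4) by $Z_1,Z_2,\dots$, and put $\Delta_i=Z_i-EZ_i$. Telescoping each product gives (2.3) with

$$
A_i=\varphi_\varepsilon\sum_{j:\,2j-1\ge i}a_j\tau^{-2j}\prod_{l<i}Z_l\prod_{i<l\le2j-1}EZ_l .
$$

Each of $E|Z_l|^2$, $|\varphi_\varepsilon|^2$ and $1/N'$ is at most $|\varphi_\varepsilon|^2+1/N'$. Minkowski's inequality therefore gives $E|A_i|^2/N'\le\Gamma$ and $E|\varphi_\varepsilon\hat\psi_{P,\tau}|^2\le\Gamma$. ∎

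**Proof of Theorem 2.1.** We have $P(\sin^2u)=\sin^2(ku)/(k\sin u)^2$. Hence $P(0)=1$ and $0\le P(x)\le\min\{1,(k^2x)^{-1}\}$ on $[0,1]$. The coefficients of $\mathsf T_k(1-2x)$ alternate in sign, so $\|P\|\le\mathsf T_k(3)\le6^k$.

Put $x=|\varphi_\varepsilon|^2/\tau^2=b/(480k)$. Since $1/N'\le8k/N\le\tau^2$, both $\Gamma$ and $P(x)^2$ are at most $36^k(1+x)^{2k}$. The pilot $\phi_0$ is independent of both branches of (2.5). We may thus multiply their decompositions by the indicators and add them, with $I=2k+1$. The pilot uses at least $N/3$ observations.

Consider first the polynomial branch. If $x\le1$, then $P(x)^2\le C(1+kb)^{-2}$, $\Gamma\le e^{5k}$ and $1+b\le481k$. If $x>1$, then $\Gamma$ and $P(x)^2$ are at most $e^{6kx}$, while by (5.3) the branch is chosen with probability at most $4e^{-10kx}$. In that case its contributions to $E|R|^2$, $v$ and $E|\varphi_\varepsilon\hat\psi|^2$ are at most $Ck^2e^{-4kx}\le C(k+b)^{-2}$.

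The other branch is chosen with probability at most $4e^{-5k/2}$ if $x\le1/16$. If $x>1/16$, then $b>30k$. In both cases Lemma 2.2(i) bounds its contribution to $E|R|^2$ by $C(k+b)^{-2}$. Altogether, for $|\omega|\le\Lambda$,

$$
E|R|^2\le\frac C{(1+kb)^2}+\frac C{(k+b)^2},\qquad v\le\frac{Ce^{6k}}{1+b},\qquad E|\varphi_\varepsilon\hat\psi|^2\le Ce^{6k}. \tag{5.4}
$$

For $|\omega|>\Lambda$ we have $R=1$ and $v=0$. Now apply Lemma 2.1 with $\|f_Y\|_\infty\le\|f_\varepsilon\|_\infty$. ∎

The proof of Theorem 3.1 needs two lemmas. We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and $\zeta,\zeta'$ denote independent standard normal variables.

**Lemma 5.1.** *Let $\bar c>1$, $m\ge1$ and $q=(\bar c-c_1)/(\bar c+c_1)$. There are random variables $\xi$ and $\sigma$, with $c_1\le|\xi|\le\bar c$ and $\sigma\in\{-1,1\}$, such that:*

*(a) $E(\sigma/\xi)\ge cq^m$, where $c>0$ depends only on $c_1$.*

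*(b) For $z>0$ and $0<a\le\infty$, the laws $\mathsf P_\pm$ of $(z\xi+\zeta,\ \pm\sigma+\zeta'/\sqrt a)$ satisfy*

$$H^2(\mathsf P_+,\mathsf P_-)\le2\min\{1,a\}\,(3\bar c^2z^2/m)^{2m}.$$

*Proof.* We use a formula of Chebyshev (Timan 1963, Section 2.11). The uniform distance on $[c_1^2,\bar c^2]$ from $1/u$ to the polynomials of degree at most $j$ equals $\frac12(c_1^{-2}-\bar c^{-2})q^j$.

Let $d$ be the uniform distance on $\{c_1\le|x|\le\bar c\}$ from $1/x$ to the polynomials of degree at most $2m$. By symmetry it is attained by an odd polynomial $p$. Then $(1/x-p(x))^2=x^{-2}-p_1(x^2)$ with $\deg p_1\le2m-1$. Hence $d^2\ge\frac12(c_1^{-2}-1)q^{2m}$.

By the Hahn–Banach theorem there is a signed measure $\nu$ of norm one on this set that annihilates the polynomials of degree at most $2m$ and satisfies $\int x^{-1}d\nu\ge d$. Taking its odd part and renormalizing, we may assume that $|\nu|$ is symmetric. Let $\xi\sim|\nu|$ and $\sigma=(d\nu/d|\nu|)(\xi)$. Then (a) holds and $E\sigma=E\xi=0$.

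Put $\mathcal D(f,g)=\int(f-g)^2/(f+g)$, so that $H^2\le\mathcal D\le\min\{2,2H^2\}$. Let $F_\pm$ be the density of $z\xi+\zeta$ given $\sigma=\pm1$, and let $G_\pm$ be the law of $\pm1+\zeta'/\sqrt a$. Then

$$\mathsf P_+\pm\mathsf P_-=\tfrac12(F_+\pm F_-)\otimes(G_+\pm G_-).$$

Since $H^2(G_+,G_-)=2(1-e^{-a/2})$, it follows that

$$
\mathcal D(\mathsf P_+,\mathsf P_-)=\tfrac12\,\mathcal D(F_+,F_-)\,\mathcal D(G_+,G_-)\le\min\{1,a\}\,\mathcal D(F_+,F_-).
$$

Let $w=\bar c^2z^2$. By Jensen's inequality and $E\xi=0$, the sum $F_++F_-$ is at least $2e^{-w/2}$ times the standard normal density. Expanding $F_+-F_-$ in Hermite polynomials, as in Cai and Low (2011), gives

$$
\mathcal D(F_+,F_-)\le2e^{w/2}\sum_{j>2m}\frac{z^{2j}}{j!}\Big(\int x^jd\nu\Big)^2\le2e^{3w/2}\frac{w^{2m}}{(2m)!}.
$$

For $w\le m$ this is at most $2(3w/m)^{2m}$, because $(2m)!\ge(2m/e)^{2m}$. For $w>m$ that bound is trivial. ∎

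**Lemma 5.2.** *Fix $C_1,\eta>0$. There is $C_2\ge1$ such that the following holds for all large $n$. Let $g$ be a density, and let $w=(w_1,\dots,w_K)$ be real functions with*

$$K\le\sqrt n,\qquad\int w_jg=0,\qquad|w_j|\le C_1,\qquad\int(d\cdot w)^2g\le C_1|d|^2\quad(d\in\mathbb R^K).$$

*Then one Markov kernel, for every $d$ with $\|d\cdot w\|_\infty\le n^{-\eta}$, maps $\mathcal N(\sqrt{C_2n}\,d,I_K)$ to within total variation distance $1/16$ of the law of $n$ independent observations from $(1+d\cdot w)g$.*

*Proof.* Choose $l_0\ge1$ with $(2l_0+1)\eta\ge2$. Solving a Vandermonde system gives numbers $\mu_l$ with

$$\sum_{l\le l_0}\mu_l\sin(lx)=x+O(|x|^{2l_0+1}).$$

Put $\mu=\sum|\mu_l|e^{l^2/2}$ and $\Phi(x)=\mu^{-1}\sum\mu_le^{l^2/2}\sin(lx)$. Then $|\Phi|\le1$ and

$$E\,\Phi(\mu x+\zeta)=x+O(|x|^{2l_0+1}).$$

Draw $V_1,\dots,V_{3n}$ independently from $g$, and let $W$ be the matrix with entries $\mu w_j(V_i)$. Bounding the centered part of $W^\top W$ by its Frobenius norm gives

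$$E\|W^\top W\|\le3n\mu^2C_1+K\sqrt{3n}\,\mu^2C_1^2\le C_2n/32$$

for a suitable $C_2$. Thus $\|W\|^2\le C_2n$ with probability at least $31/32$.

On this event, take the Gaussian observation $U$ and add to $WU/\sqrt{C_2n}$ an independent centered normal vector with covariance $I-WW^\top/(C_2n)$. Given the $V_i$, the result $Z$ has law $\mathcal N(Wd,I)$. Keep $V_i$ with probability $(1+\Phi(Z_i))/2$, and output the first $n$ points kept. If any step fails, the output is arbitrary.

Given the $V_i$, the decisions are independent and have probabilities $(1+d\cdot w(V_i))/2+O(n^{-2})$. Without the remainder and the restriction on $W$, the points kept would be independent with density $(1+d\cdot w)g$. Their number would be binomial with parameters $3n$ and $1/2$. The total variation error is therefore at most $1/32+o(1)$. ∎

**Proof of Theorem 3.1.** Fourier transforms specified for $\omega\ge0$ are extended by Hermitian symmetry. We repeatedly use

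$$
(1+x^2)|u(x)|\le\|\tilde u\|_1+\|\tilde u''\|_1,\qquad\int(1+x^2)u^2\le\|\tilde u\|_2^2+\|\tilde u'\|_2^2. \tag{5.5}
$$

*(i) Construction of the target densities.*

The function $\gamma$ is a gamma mixture of the functions $e^{-u|\omega|}$. It is therefore the transform of a mixture $g_0$ of Cauchy densities, with $g_0(x)\ge c/(1+x^2)$ and $\|g_0\|_\infty=1/(\pi(\alpha-1))$. So $g_0$ lies in all three error classes.

The density $2(x-\sin x)/(\pi x^3)$ has transform $(1-|\omega|)_+^2$. Let $f_0$ be a dilation of it such that $\tilde f_0$ is supported in $[-\frac12,\frac12]$ and $\int\tilde f_0^2\langle\omega\rangle^{2\beta}\le Q/2$. Both $f_0$ and $f_0*g_0$ are at least $c/(1+x^2)$.

Let $\lambda$ be large and let $J\ge1$ be an integer. Divide $[\lambda,2^J\lambda]$ into consecutive unit intervals, the last possibly shorter, and maximize $|t(\omega)|\omega^{-r-1}$ on each. Keep either the even or the odd intervals. By (A1), one choice gives points $\omega_1,\dots,\omega_K$, at least one unit apart, with

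$$
\sum_j|t(\omega_j)|\,\omega_j^{-r-1}\ge cJ,\qquad\sum_j\omega_j^{-1}\le CJ .
$$

Let $\chi$ be a smooth probability density supported in a small fixed neighborhood of zero within $[-\frac14,\frac14]$. Define $h_j$ by

$$
\tilde h_j(\omega)=\delta J^{-1/2}\omega_j^{-\beta-1/2}\,e_j\,\chi(\omega-\omega_j),\qquad\omega\ge0,
$$

where the unimodular number $e_j$ maximizes $T(h_j)$. If the support of $\chi$ is small enough, the bound on $t'$ gives

$$
0\le T(h_j)\le C\omega_j^{-s-1},\qquad\sum_j\omega_j^sT(h_j)\ge c\delta\sqrt J. \tag{5.6}
$$

By (5.5) and $\beta>1/2$, we have $\sum|h_j|\le C\delta f_0$. The transforms $\tilde f_0,\tilde h_1,\dots,\tilde h_K$ have disjoint supports, and $\sum\int|\tilde h_j|^2\langle\omega\rangle^{2\beta}\le C\delta^2$. We fix $\delta$ so small that $f_0+\sum d_jh_j\in\mathcal F_X$ whenever all $|d_j|\le1/c_1$.

*(ii) Two-point bounds.*

Take $J=1$ and $h=\sum h_j$, so that $T(h)\ge c\lambda^{-s}$. By (5.5), the $\chi^2$-divergence of $(f_0+h)*g_0$ from $f_0*g_0$ is at most $C\lambda^{-2\alpha-2\beta}$. Let $\lambda$ be a large multiple of $n^{1/(2\alpha+2\beta)}$. Le Cam's two-point method gives $\mathcal R_i\ge cn^{-s/(\alpha+\beta)}$ for all $i$.

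Next let $\rho\ge0$ be smooth and even, supported in $\{\frac12<|\omega|<4\}$ and equal to one on $[\frac34,3]$. Put

$$
g_1(x)=c_1g_0(x)+(1-c_1)\lambda f_0(\lambda x),\qquad\tilde g_2(\omega)=\tilde g_1(\omega)+c_1\gamma(\omega)\rho(\omega/\lambda).
$$

After rescaling, (5.5) gives $|g_2-g_1|\le C\lambda^{-\alpha}g_1$. For large $\lambda$ both functions lie in $\mathcal E_1$, and their $\chi^2$-divergence is at most $C\lambda^{-2\alpha}$. Comparing transforms shows that $(f_0+h)*g_1=(f_0+h/2)*g_2$. With $\lambda$ a large multiple of $\lambda_N$, we obtain $\mathcal R_1\ge cN^{-\theta}$.

It remains to prove $\mathcal R_i\ge c\Psi_i$ for $i=2,3$, and it suffices to do so for large $L$. Indeed, if $n/n_0$ is bounded, then $\Psi_i\le Cn^{-s/(\alpha+\beta)}$. Bounded $N$ is covered by the result for a large fixed $N$, since the minimax risk is nonincreasing in both sample sizes.

*(iii) Construction of the error densities and the priors.*

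The parameters $\lambda$, $J$ and $\bar c$ are chosen in step (v). They will satisfy

$$
\lambda_N\le\lambda,\qquad2^J\lambda\le\lambda_Ne^{C\sqrt L},\qquad1<\bar c\le CL. \tag{5.7}
$$

Let $\vartheta$ be a smooth real function, supported in $(-\frac12,\frac12)$ and equal to $\pi/2$ on $[-\frac14,\frac14]$. For $\xi\in[-\bar c,\bar c]^K$ put

$$
\tilde g_\xi(\omega)=\gamma(\omega)\big[\cos\vartheta(\omega-\omega_j)+i\xi_j\sin\vartheta(\omega-\omega_j)\big]\quad\text{if }|\omega-\omega_j|<\tfrac12,
$$

and $\tilde g_\xi=\gamma$ at all other $\omega\ge0$. This family is affine: $g_\xi=\bar g+\sum\xi_ju_j$, where $\bar g$ is the member with $\xi=0$. By (5.5),

$$|g_\xi-g_0|\le C\bar c\lambda^{1-\alpha}g_0 .$$

Hence, for large $L$, each $g_\xi$ is a density with $g_0/2\le g_\xi\le M$. The squared modulus of the bracket is a convex combination of $1$ and $\xi_j^2$. Therefore $c_1\gamma\le|\tilde g_\xi|\le\bar c\gamma$ whenever all $|\xi_j|\ge c_1$.

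Draw independent pairs $(\xi_j,\sigma_j)$ from Lemma 5.1, with degrees $m_j$. The two priors are

$$
f_\varepsilon=g_\xi,\qquad f_X=f_0\pm\sum_j\frac{\sigma_j}{\xi_j}h_j .
$$

On the positive part of the support of $\tilde h_j$ we have $\tilde g_\xi=i\xi_j\gamma$. So $\xi_j$ cancels in the convolution, and

$$
f_Y=f_0*g_0\pm\sum_j\sigma_jh_j^*,\qquad\text{where }\tilde h_j^*=i\gamma\tilde h_j\text{ for }\omega\ge0 .
$$

Moreover $T(f_X)=T(f_0)\pm S$, with $S=\sum T(h_j)\sigma_j/\xi_j$. By (5.6) and Lemma 5.1(a),

$$
ES\ge c\sqrt J\,\min_j\omega_j^{-s}q^{m_j},\qquad\operatorname{Var}S\le C\lambda^{-2s-1}\le CN^{-\theta}e^{-L}. \tag{5.8}
$$

*(iv) Comparison with a Gaussian experiment.*

Since $\alpha>1$, (5.7) gives $K\le\sqrt N\le\sqrt n$ for large $L$. Apply Lemma 5.2 to the error sample, with

$$g=\bar g,\qquad w_j=\omega_j^\alpha u_j/\bar g,\qquad d_j=\omega_j^{-\alpha}\xi_j.$$

The conditions on $w$ follow from (5.5), because the $\tilde u_j$ have disjoint supports. Also $\|d\cdot w\|_\infty\le C\bar c\lambda^{1-\alpha}\le N^{-\eta}$ for some fixed $\eta>0$.

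If $n\le n_0\lambda_N$, apply the lemma to the main sample as well, with

$$g=f_0*g_0,\qquad w_j=\omega_j^{\alpha+\beta+1/2}h_j^*/g,\qquad d_j=\pm\omega_j^{-\alpha-\beta-1/2}\sigma_j.$$

Here $\|d\cdot w\|_\infty\le C/\lambda_N\le n^{-\eta}$, after decreasing $\eta$ if necessary. If $n>n_0\lambda_N$, reveal the signs $\pm\sigma_j$ instead. The main sample can then be generated exactly.

Up to a total variation error of $1/8$ under each prior, the data can thus be simulated from $K$ independent pairs as in Lemma 5.1(b). Their parameters are

$$z_j^2=C_2N\omega_j^{-2\alpha},\qquad a_j=C_2n\,\omega_j^{-2\alpha-2\beta-1}\ \text{ or }\ a_j=\infty.$$

The constant $C_2$ does not depend on $\lambda$, $J$ or $\bar c$. In both cases $\min\{1,a_j\}\le Ce^L/\lambda_N$. Squared Hellinger distance is subadditive over products, and $K\le\lambda_Ne^{C\sqrt L}$. The two Gaussian mixtures therefore have squared distance at most

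$$
e^{L+C\sqrt L}\max_j\Big(\frac{3C_2\bar c^2N\omega_j^{-2\alpha}}{m_j}\Big)^{2m_j}. \tag{5.9}
$$

Suppose that (5.9) tends to zero and that $\operatorname{Var}S=o((ES)^2)$ as $L\to\infty$. Then the two laws of the actual data are eventually within total variation distance $1/2$. For any estimator $\bar T$, the test based on the sign of $\bar T-T(f_0)$ errs with probability at least $1/4$ under one of the priors. Since $S\ge ES/2$ with probability tending to one, the maximal risk of $\bar T$ is at least $c(ES)^2$.

*(v) Choice of the parameters.*

For $\mathcal E_2$ take

$$J=1,\qquad m_j=\bar c=m=\lceil L\rceil,\qquad\lambda^{2\alpha}=3eC_2mN.$$

Then (5.7) holds, and (5.9) is at most $e^{-L+C\sqrt L}$. Also $q^m\ge c$. By (5.8), $(ES)^2\ge c(NL)^{-\theta}$ and $\operatorname{Var}S$ is negligible.

For $\mathcal E_3$ take $\bar c=c_2$, so that $q=e^{-\ell}$. Define $\lambda$ by $y(\lambda)=y_*$, and let $J=\lceil L^{1/4}\rceil$. Then (5.7) holds, and $y_j=y(\omega_j)$ lies in $[y_*,y_*+CL^{1/4}]$. Put

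$$m_j=\big\lceil(L+B\sqrt L)/(2y_j)\big\rceil .$$

For $L\ge B^2$ we have $m_j\asymp\sqrt L$, with constants free of $B$. The base of the power in (5.9) is then at most $Ce^{-y_j}$. So (5.9) is at most $e^{(C-B)\sqrt L}$, with $C$ free of $B$. Fix $B>C$.

Finally we use the identity

$$
\theta y+\frac{\ell L}y=2\sqrt{\theta\ell L}+\frac{\theta(y-y_*)^2}y. \tag{5.10}
$$

Its last term is bounded at $y=y_j$, and $2\ell m_j=\ell L/y_j+O(1)$. Consequently

$$
\omega_j^{-2s}q^{2m_j}\ge\Big(\frac{\sqrt L}N\Big)^\theta e^{-\theta y_j-2\ell m_j}\ge c\Big(\frac{\sqrt L}N\Big)^\theta e^{-2\sqrt{\theta\ell L}}.
$$

By (5.8), $(ES)^2\ge c\Psi_3$ and $\operatorname{Var}S$ is again negligible. ∎

**Proof of Theorem 3.2.** Only the upper bounds remain. Since $\beta>1/2$, we have $\|f_Y\|_\infty\le\|f_X\|_\infty\le C$. Lemma 2.1 and the Cauchy–Schwarz inequality bound the risk by a constant times

$$
\int\langle\omega\rangle^{-2s-1}E|R|^2+\|f_\varepsilon\|_\infty\sup_\omega\langle\omega\rangle^{-2s-1}v+\frac1n\int\langle\omega\rangle^{2\alpha+2\beta-2s-1}E|\varphi_\varepsilon\hat\psi|^2. \tag{5.11}
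$$

Since $0<s<\alpha$, for $z\ge1$ we have

$$
\int\langle\omega\rangle^{-2s-1}(1+z\gamma^2)^{-1}d\omega\le Cz^{-\theta}. \tag{5.12}
$$

*(i) The class $\mathcal E_1$.*

Use $\hat\psi_0$ on $|\omega|\le n^{1/(2\alpha+2\beta)}$, with $I=0$ and $R=1-\varphi_\varepsilon\hat\psi$. Lemma 2.2(i), (5.11) and (5.12) give the bound $C(n^{-s/(\alpha+\beta)}+N^{-\theta})$. This also settles $i=2,3$ when $L$ is bounded.

From now on $L$ is large. With $\kappa=\min\{1,2\alpha-2s\}$ we then have

$$
\frac1{\lambda_N}+\frac{n_0}n\le Ce^{-L},\qquad\sup_\omega\frac{\langle\omega\rangle^{-2s-1}}{1+b}\le C\Big(\frac1N+\frac{N^{-\theta}}{\lambda_N}\Big)\le CN^{-\theta}e^{-\kappa L}. \tag{5.13}
$$

*(ii) The class $\mathcal E_2$.*

Use (2.5) with $k=\lceil\kappa L/12\rceil$ and $\Lambda=(NL)^{1/(2\alpha)}$. By (5.4), (5.12) and $\theta<1$, the first term of (5.11) is at most

$$C\big\{\Lambda^{-2s}+(kN)^{-\theta}+k^{-2}(N/k)^{-\theta}\big\}\le C\Psi_2.$$

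By (5.13), the other two terms are at most $Ce^{6k}L^CN^{-\theta}e^{-\kappa L}\le C\Psi_2$.

*(iii) The class $\mathcal E_3$.*

Use (3.2), and apply (5.11) to each of its three zones separately. We have $P_m(0)=1$ and $|P_m|\le2e^{-m\ell}$ on $[c_1^2,c_2^2]$. Lemma 2.2 gives

$$
E|R|^2\le C\begin{cases}e^{2y},&y<-2y_*,\\ e^{-4y_*}+\mathbf 1\{y>0\}\,e^{-\ell L'/y},&|y|\le2y_*,\\ 1,&y>2y_*.\end{cases} \tag{5.14}
$$

Substitute $\langle\omega\rangle^{-2s}=(\sqrt L/N)^\theta e^{-\theta y}$ and $d\omega/\langle\omega\rangle=dy/(2\alpha)$. As $\theta<1$, the first term of (5.11) is at most

$$
C\Big(\frac{\sqrt L}N\Big)^\theta\Big\{e^{-2\theta y_*}+\int_0^\infty e^{-\theta y-\ell L'/y}dy\Big\}.
$$

Apply (5.10) with $L'$ in place of $L$. Since $\int_0^\infty e^{-\theta(y-a)^2/y}dy\le C\sqrt a$ for $a\ge1$, the integral is at most $CL^{1/4}\exp(-2\sqrt{\theta\ell L'})$. For fixed $B$ we have $\sqrt{L'}=\sqrt L-O(1)$. Thus the first term is $O(\Psi_3)$.

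In the lowest zone $\langle\omega\rangle\le\lambda_N$. By Lemma 2.2(i) and (5.13), this zone contributes $O(N^{-\theta}e^{-\kappa L})$ to the other two terms.

Now consider the middle zone. The zeros of $P_m$ lie in $[c_1^2,c_2^2]$, so $\|P_m\|\le(1+c_1^{-2})^m$. Further,

$$\frac{|\varphi_\varepsilon|^2+1/N'}{\gamma^2}\le c_2^2+\frac{8De^y}{\sqrt L}\le Ce^{y_+}.$$

Since $m\le D\le C\sqrt L$ and $2my_+\le L'$, it follows that

$$
4D^2\Gamma\le e^{L+(C-B)\sqrt L}, \tag{5.15}
$$

with $C$ free of $B$. In this zone $\langle\omega\rangle=\lambda_Ne^{O(\sqrt L)}$. Its contribution to the last two terms of (5.11) is therefore at most

$$
N^{-\theta}\Big(\frac1{\lambda_N}+\frac{n_0}n\Big)e^{L+(C-B)\sqrt L}\le CN^{-\theta}e^{(C-B)\sqrt L}.
$$

This is $O(\Psi_3)$ once $B$ is large enough. ∎

**Proof of Corollary 3.1.** (i) This follows from Theorem 3.2, the identity $n^{-s/(\alpha+\beta)}=N^{-\theta}(n/n_0)^{-s/(\alpha+\beta)}$, and the bounds

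$$cN^{-\theta}\exp\big(-C\sqrt{\log(e+n/n_0)}\big)\le\Psi_i\le CN^{-\theta}.$$

(ii) Take $f_\varepsilon=g_0$, and take $h$ from step (ii) of the proof of Theorem 3.1, with $\lambda=B\lambda_N$. On the support of $\tilde h$ we have $|\gamma E\hat\psi|\le CB^{-\alpha}$. Passing from $f_0$ to $f_0+h$ thus changes $E\hat T$ by at most $CB^{-\alpha}\lambda^{-s}$, while it changes $T$ by at least $c\lambda^{-s}$. For a large constant $B$, one of the two squared biases is at least $cN^{-\theta}$. ∎

**Proof of Theorem 4.1.** We may assume that $N$ is large. Bounded $N$ is covered by monotonicity and by the zero estimator.

*(i) Lower bounds.*

For $p=\infty$ they follow from Theorem 3.1 and Corollary 3.1 with $t\equiv1$.

Let $p<\infty$. Repeat the proof of Theorem 3.1 with $t\equiv1$ and $J=1$, choosing $y_*$ in step (v) with the present $\theta$. The functional

$$f\mapsto\frac1{2\pi}\int\rho(\omega/\lambda)\tilde f(\omega)\,d\omega$$

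extends to $L_p$ with norm $C\lambda^{1/p}$, and it takes the value $h_j(0)$ at $h_j$. The $L_p$ risk is therefore at least

$$c\lambda^{-2/p}(ES)^2\ge c\min_j\omega_j^{-2s}q^{2m_j},$$

with the present $s$. Step (v) bounds this from below by $c\Psi_2$ for $\mathcal E_2$, and by $cL^{-1/4}\Psi_3$ for $\mathcal E_3$. The same functional, used in the proof of Corollary 3.1(ii), gives the last assertion of the theorem.

*(ii) A uniform version of (5.1).*

Let $U$ be the centered average of $N_1$ independent translates $u(\cdot-V_j)$, where the $V_j$ have a bounded density $g$. Suppose that $\tilde u$ is supported in $[-\Lambda,\Lambda]$, with $1\le\Lambda\le N_1$. We claim that

$$
E\|U\|_2^2+E\|U\|_\infty^2\le C(2+\log\Lambda)^2\,\|u\|_2^2/N_1. \tag{5.16}
$$

The $L_2$ bound is immediate. For $\nu\ge2$, Rosenthal's inequality (Johnson, Schechtman and Zinn 1985) gives

$$
E|U(x)|^\nu\le(C\nu)^\nu\Big\{\big(N_1^{-1}(|u|^2*g)(x)\big)^{\nu/2}+N_1^{1-\nu}(|u|^\nu*g)(x)\Big\}.
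$$

Integrate over $x$ and use $\|u\|_\infty^2\le\Lambda\|u\|_2^2$. This yields $E\|U\|_\nu^\nu\le(C\nu\|u\|_2/\sqrt{N_1})^\nu$. Since $U$ is band-limited, convolution with a reproducing kernel gives $\|U\|_\infty\le C\Lambda^{1/\nu}\|U\|_\nu$. Taking $\nu=2+\log\Lambda$ proves (5.16).

*(iii) Upper bounds.*

Let $\hat f$ be the inverse transform of $\hat\varphi_Y\hat\psi$. By (5.2), $\hat f-f_X=-f_R+W$, where $f_R$ has transform $\varphi_XR$ and $W$ collects the other terms. Both of our estimators vanish for $|\omega|>\sqrt N$. Using (5.16) in place of (5.1) gives

$$
E\|W\|_2^2+E\|W\|_\infty^2\le CL^2\Big\{\sup_\omega\langle\omega\rangle^{-2\beta}v+\frac1n\int\langle\omega\rangle^{2\alpha}E|\varphi_\varepsilon\hat\psi|^2\Big\}. \tag{5.17}
$$

The same holds for each frequency zone separately. Note that $\|W\|_p\le\|W\|_2+\|W\|_\infty$.

For $p=\infty$, $E\|f_R\|_p^2$ is bounded by a constant times the first term of (5.11). For $p<\infty$, the Sobolev embedding $H^{1/2-1/p}\subset L_p$ gives

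$$E\|f_R\|_p^2\le C\sup_\omega\langle\omega\rangle^{-2s}E|R|^2.$$

For $\mathcal E_2$ use (2.5) as before, now with $\kappa=2\min\{\alpha,\beta\}-2s>0$. By (5.4), $E\|f_R\|_p^2\le C\Psi_2$. Since $n\ge\lambda_N^{2\alpha+2\beta+1}$, the bound (5.17) is at most

$$Ce^{6k}L^C\big(N^{-1}+\lambda_N^{-2\beta}\big)\le C\Psi_2.$$

For $\mathcal E_3$ use (3.2). By (5.14) and (5.10), $E\|f_R\|_p^2$ has the asserted order. The factor $L^{1/4}$ is absent for $p<\infty$ because a supremum replaces the integral. The lowest zone contributes $CL^2(N^{-1}+\lambda_N^{-2\beta})$ to (5.17), which is negligible.

Let $\hat f_1$ be the part of $\hat f$ from the middle zone. There $R$ is nonrandom and $|R|\le2$, so the corresponding part of $W$ is $W_1=\hat f_1-E\hat f_1$. By (5.15), (5.17) and the definition of $\mathcal F_X$,

$$
E\|W_1\|_\infty^2\le\lambda_N^{1-2\beta}e^{(C-B)\sqrt L},\qquad\|E\hat f_1\|_2\le Q_N:=\lambda_N^{-\beta}e^{C\sqrt L}.
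$$

For $p=\infty$, a large $B$ finishes the proof.

For $p<\infty$, replace $\hat f_1$ by $\check f_1=\operatorname{sign}(\hat f_1)(|\hat f_1|-a)_+$, where $a\ge0$ is the smallest level with $\|\check f_1\|_2\le Q_N$. Thresholding at the level $\|W_1\|_\infty$ gives a function dominated by $|E\hat f_1|$. Hence $a\le\|W_1\|_\infty$, and interpolation between $L_2$ and $L_\infty$ gives

$$
\|\check f_1-E\hat f_1\|_p\le(2Q_N)^{2/p}\,(2\|W_1\|_\infty)^{1-2/p}.
$$

By Jensen's inequality, the expected square of the right side is at most

$$CN^{-\theta}\exp\big\{(C-(1-2/p)B)\sqrt L\big\}.$$

For large $B$ this is $O(L^{-1/4}\Psi_3)$. ∎
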